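\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Computing the Exact Lipschitz Margin of\\ Simultaneous Input and State Interval Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete-time systems with $n$ states, bounded noise, unbounded unknown inputs and direct feedthrough of any rank. The nonlinearities enter through independent channels of a prescribed structure with global Lipschitz constant $r$; interval Jacobian bounds are a special case. We study the threshold $r^*$ below which every such system has an input and state interval observer with uniformly bounded widths, of any architecture and any fixed delay. We prove that every $r<r^*$ has a finite certificate that yields such an observer with state delay $n-1$, and that every $r>r^*$ has a finite algebraic certificate that some system of the class has none. Hence, for rational data, $r^*\in[0,\infty]$ is computable to any accuracy on the scale $r/(1+r)$. The main tool is a closing lemma that leaves the exactly known parts of the model unchanged. We also show that existence at a prescribed $r$, which may equal $r^*$, is undecidable, and that approximating $r^*$ within a constant factor is NP-hard.
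\end{abstract}

\section{Introduction}
\emph{Motivation.} Interval observers give hard bounds on the states of a plant and on the faults or attacks that act on it. For nonlinear plants, they are designed from a linear model, the locations of the nonlinearities and a bound on their slopes. If that bound is too large, the design conditions become infeasible. The designer then cannot tell whether a better method would succeed or whether more sensors are needed. Settling this requires the true limit on the slopes, over all possible observers.

\emph{Literature review.} For linear systems, unknown input estimation is governed by strong detectability \cite{hautus}, and an input that can be recovered at all can be recovered within $n$ steps \cite{sain}. Without unknown inputs, detectable linear systems admit time-invariant interval observers \cite{zhu}. For Lipschitz and bounded-Jacobian systems, many sufficient conditions are available, mostly Riccati or linear matrix inequalities (LMIs), e.g., \cite{rajamani,zemouche,tahir}. They are commonly compared by the Lipschitz constant that they tolerate.

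Khajenejad and Yong posed the simultaneous input and state interval estimation problem for such systems, with full-rank \cite{full} and rank-deficient \cite{source} feedthrough. The latter paper, which is our starting point, leaves necessary conditions for stability open. A later gain synthesis \cite{resilient} again gives sufficient conditions. Guo, Moreno and Streif \cite{guo} characterize the existence of a robust, undelayed state estimator for one nonlinear system by an incremental detectability property, but do not give a procedure that decides it. The nonexistence certificates in \cite{meijer} exclude poly-quadratic Lyapunov designs, not all observers.

Two-sided computation is known in other settings. The joint spectral radius is approached from above by norms of products and from below by periodic products \cite{berger}; see \cite{morris} for an ergodic treatment. Observability under data losses is decided by two parallel searches, one over finite horizons and one over periodic signals \cite{jungers}. We borrow this scheme. In our problem, however, periodic systems do not suffice (Section~\ref{sec:ex}). Moreover, an almost closed trajectory cannot be closed by perturbing the system matrices, because structural zeros, delay lines and linear sensors must remain exact.

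\emph{Contributions.} We treat classes of plants defined by global Lipschitz bounds on independent channels. There is no matching condition and no restriction on the rank of the feedthrough or on the locations of the channels.

Our main result, Theorem~\ref{thm:trap}, shows that above the margin there is always a \emph{trap}: a piece of an algebraic set to which the estimation error can return forever, without decaying and without affecting the output. Below the margin, a finite-horizon contraction test succeeds and yields an observer (Theorem~\ref{thm:obs}). It follows that the margin is computable for rational data, and that delays beyond the linear bound of \cite{sain} do not increase it (Theorem~\ref{thm:margin}). To our knowledge, no earlier procedure bounds this margin from both sides with a guarantee of convergence. The result concerns computability, not efficiency. Theorem~\ref{thm:limits} shows that the margin itself must be exempted from any decision procedure, and that no polynomial-time method has bounded conservatism unless $\mathrm{P}=\mathrm{NP}$.

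\section{Preliminaries}
\emph{Notation.} $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the maximum norm. The width of an interval $[\underline{x},\overline{x}]\subset\R^n$ is $\|\overline{x}-\underline{x}\|_\infty$. Thus the width of the interval hull of a set equals the diameter of the set in $\|\cdot\|_\infty$. Time windows $[a,b]$ consist of integers, and $\sup\emptyset=0$.

We use Baire's theorem, ergodic decomposition, Birkhoff's theorem \cite{walters} and the following classical results.

\begin{prop}[Hoffman \cite{hoffman}]\label{prop:hoffman}
For a solvable finite system of linear equations and non-strict inequalities, the distance from any point to the solution set is at most a constant times the largest constraint violation at that point.
\end{prop}

\begin{prop}[Tarski--Seidenberg \cite{basu}]\label{prop:tarski}
The truth of first-order sentences over $\R$ built from polynomial inequalities with rational coefficients is decidable.
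\end{prop}

\begin{prop}[{\cite[Ch.~3, \S4]{onishchik}}]\label{prop:orbit}
Every orbit of a compact group of real matrices is the zero set of a real polynomial.
\end{prop}

Algebraicity of compact groups has been used for decision problems before, notably in \cite{quantum}.

\section{Problem Formulation}
\noindent\textbf{\emph{System Assumptions.}} A \emph{plant} is a system
\begin{equation}\label{eq:plant}
\begin{aligned}
x_{k+1}&=f(x_k)+Bu_k+Gd_k+w_k,\\
y_k&=g(x_k)+Du_k+Hd_k+v_k,
\end{aligned}
\end{equation}
with state $x_k\in\R^n$, known input $u_k$, unknown input $d_k\in\R^p$ and output $y_k\in\R^l$. The maps and matrices are known to the observer. The vectors $x_0$, $w_k$ and $v_k$ lie in known bounded intervals. As in \cite{source}, $[G^\top\ H^\top]^\top$ has full column rank, which is necessary for bounding $d_k$. We allow $p=0$.

The \emph{data} are $G$, $H$ and matrices $A$, $C$ and $E_i,E_i',F_i$ for $i=1,\dots,\nu$, with $F_i\ne0$. Each index $i$ is a \emph{channel}.

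\begin{assumption}\label{as:level}
The plant has \emph{level} $r\ge0$: for all $x,e\in\R^n$ there are vectors $q_i$ with $\|q_i\|\le r\|F_ie\|$ and
\begin{align*}
f(x+e)-f(x)&=Ae+\textstyle\sum_iE_iq_i,\\
g(x+e)-g(x)&=Ce+\textstyle\sum_iE_i'q_i.
\end{align*}
\end{assumption}

This covers the structured Lipschitz maps
\begin{equation}\label{eq:lure}
\begin{aligned}
f(x)&=Ax+\textstyle\sum_iE_i\phi_i(F_ix),\\
g(x)&=Cx+\textstyle\sum_iE_i'\phi_i(F_ix),
\end{aligned}
\end{equation}
with $r$-Lipschitz $\phi_i$. It also covers Lipschitz maps whose Jacobians lie, almost everywhere, in interval matrices $A\pm r\Delta$ and $C\pm r\Delta'$: use one channel for each nonzero entry of $\Delta$ and $\Delta'$. These channels are \emph{scalar}, meaning that $q_i$ and $F_ie$ are scalars. The matrices $B,D$ and the bounds on $x_0,w_k,v_k$ are not part of the data, so statements about all plants of level $r$ range over them as well.

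\noindent\textbf{\emph{Unknown Input Signal Assumptions.}} The sequence $d_k$ is arbitrary and may be unbounded.

\begin{defn}[Stable Observer]
An interval observer with delay $\tau\ge0$ is any rule that maps $(u_j,y_j)_{j\le k+\tau}$, for each $k\ge1$, to intervals $\mathcal I^x_k$ and $\mathcal I^d_{k-1}$ that contain $x_k$ and $d_{k-1}$ on every trajectory. It is \emph{stable} if the widths are bounded uniformly over $k$ and over all trajectories.
\end{defn}

\begin{rem}
The state update in \cite{source} uses outputs only up to $y_{k-1}$. If $H\delta=0$ for some $\delta\neq0$, adding a multiple of $\delta$ to $d_{k-1}$ leaves those outputs unchanged and moves $x_k$ arbitrarily far. Such an update therefore cannot be both finite and correct. We always allow the use of $y_k$, and we do not rely on the results of \cite{source}.
\end{rem}

\begin{problem}\label{prob}
Let $r^*_\tau$ be the supremum of the levels at which every plant has a stable observer with delay $\tau$. Given the data, compute $r^*_\tau$ and the \emph{margin} $r^*\triangleq\sup_\tau r^*_\tau$.
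\end{problem}

\section{The Margin of Input and State\\ Interval Observers}
\subsection{Interval Observer Design}
We first describe differences of trajectories with equal outputs.

\begin{defn}[Paths]
A \emph{linear path} on $[a,b]$ consists of states $e_a,\dots,e_b$ and vectors $\delta_k,q_{i,k}$, $a\le k<b$, such that
\begin{equation}\label{eq:path}
\begin{aligned}
e_{k+1}&=Ae_k+G\delta_k+\textstyle\sum_iE_iq_{i,k},\\
0&=Ce_k+H\delta_k+\textstyle\sum_iE_i'q_{i,k}.
\end{aligned}
\end{equation}
It is an \emph{$r$-path} if $\|q_{i,k}\|\le r\|F_ie_k\|$ for all $i,k$. An \emph{$\eta$-noisy $r$-path} satisfies these inequalities, and satisfies \eqref{eq:path} up to residuals of maximum norm at most $\eta$.
\end{defn}

Linear paths form a vector space, and real multiples of $r$-paths are $r$-paths. Let $\gamma_r(N,\tau)$ be the supremum of $\|e_N\|_\infty$ over the $r$-paths on $[0,N+\tau+1]$ with $\|e_0\|_\infty\le1$. We call the level $r$
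\begin{itemize}
\item \emph{$\tau$-contractive} if $\gamma_r(N,\tau)<1$ for some $N\ge1$;
\item \emph{$\tau$-invertible} if every $r$-path on $[0,\tau+2]$ with $e_0=0$ has $e_1=0$.
\end{itemize}
Both properties persist when $r$ decreases or $\tau$ increases. The first implies the second, as one sees by prepending $N-1$ zero steps and scaling.

\begin{lem}[Error Bounds]\label{lem:error}
Let $r<r'$, or let $r=r'$ and all channels be scalar. For each $N\ge1$ and $\tau\ge0$ there is $\kappa$ such that every $\eta$-noisy $r$-path on $[0,N+\tau+1]$ is within $\kappa\eta$ of an $r'$-path in the maximum norm. If $r'$ is $\tau$-invertible, then also
\begin{equation}\label{eq:finite}
\|e_N\|_\infty,\ \|\delta_{N-1}\|_\infty\le\kappa(\eta+\|e_0\|_\infty).
\end{equation}
\end{lem}
\begin{proof}
Approximating the norms by polyhedral norms gives, for each channel, a finite union of polyhedral cones that contains $\{(b,q):\|q\|\le r\|b\|\}$ and lies in $\{(b,q):\|q\|\le r'\|b\|\}$. For a scalar channel, the first set is already such a union. Given the noisy path, select for each $(i,k)$ a cone containing $(F_ie_k,q_{i,k})$. Apply Proposition~\ref{prop:hoffman} to these cone constraints together with \eqref{eq:path}; zero is a solution. There are finitely many selections, so the first claim follows.

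Adding the constraint $e_0=0$ gives an $r'$-path from $0$ within distance $\kappa(\eta+\|e_0\|_\infty)$. By repeated use of invertibility, its states vanish up to time $N$. Its input at time $N-1$ is then annihilated by $G$ and $H$, so it vanishes too.
\end{proof}

The observer is a finite-window version of set-valued estimation \cite{shamma}. Fix $N$, and let $\mathcal I^x_0$ be the given initial interval. For $k\ge1$, put $k'=\max(k-N,0)$. Let $\mathcal Z_k$ be the set of sequences $(x_j,d_j)_{j=k'}^{k+\tau}$ with $x_{k'}\in\mathcal I^x_{k'}$ that satisfy \eqref{eq:plant} for the measured $u,y$ and some admissible noise. Define
\begin{equation}\label{eq:obs}
\mathcal I^x_k\times\mathcal I^d_{k-1}\triangleq\text{interval hull of $(x_k,d_{k-1})$ over }\mathcal Z_k.
\end{equation}

\begin{thm}[Existence of Stable Observers]\label{thm:obs}
(i) Let $r<r'$, or let $r=r'$ and all channels be scalar. If $\gamma\triangleq\gamma_{r'}(N,\tau)<1$, then \eqref{eq:obs} is a stable observer with delay $\tau$ for every plant of level $r$.

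(ii) For each $r$ there is a plant of level $r$, of the form \eqref{eq:lure}, that has no stable observer with any delay $\tau$ for which $r$ is not $\tau$-contractive.
\end{thm}
\begin{proof}
(i) By induction, the true trajectory belongs to $\mathcal Z_k$. Let $\eta$ be the larger of the two noise widths, and let $\Delta_k$ be the width of $\mathcal I^x_k$. The difference of two elements of $\mathcal Z_k$, completed by one more state, is an $\eta$-noisy $r$-path. Take one constant $\kappa$ in Lemma~\ref{lem:error} for all horizons up to $N$. Then both widths in \eqref{eq:obs} are at most $\kappa(\eta+\Delta_{k'})$, and
\[
\Delta_k\le\gamma\Delta_{k-N}+2\kappa\eta\qquad(k\ge N).
\]
Hence all widths are uniformly bounded.

(ii) We start with a Datko-type argument. Suppose that $\|e_N\|_\infty\le c$ for all $N$ and all $1$-noisy $r$-paths on $[0,N+\tau+1]$ with $e_0=0$. Take an $r$-path on such a window with $\|e_0\|_\infty\le1$. Prepending one noisy step from $0$ shows that $\|e_k\|_\infty\le c$ for $k\le N$. Multiplying its variables at time $k$ by $\min(k,N)$ then gives a $c$-noisy $r$-path from $0$. Thus $N\|e_N\|_\infty\le c^2$, and $r$ is $\tau$-contractive.

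We may therefore choose a countable family of $1$-noisy $r$-paths from $0$, on windows $[0,N+\tau+1]$, in which $e_N$ is unbounded for each $\tau$ in the statement. We realize them all in one plant. Take a vector $b$ with $F_ib\ne0$ for all $i$. Let $B=b$, $D=0$ and $x_0=0$, and let all noise bounds be $\pm1$.

List the steps with $k\ge1$ of all the paths, path by path in time order, and index them by $m$. Write $(e^m,q_i^m)$ for the variables of step $m$. Choose $R_m>\max_i\|F_ie^m\|$, and matrices $\Theta_{i,m}$ of induced norm at most $r$ with $\Theta_{i,m}F_ie^m=q_i^m$. Along each path define base points by $c_0=0$ and $c_{k+1}=Ac_k+bu_k$, and let $c^m$ be the base point of step $m$. Choose the $u_k$ successively so large that, for each $i$, the closed balls of radius $2R_m$ about $F_ic^m$ are disjoint and have distance at least $m\ge1$ from $0$.

Let $\psi_R(s)=s$ for $\|s\|\le R$, and $\psi_R(s)=\max(2R-\|s\|,0)\,s/\|s\|$ otherwise. This map is $1$-Lipschitz. Since the supports are disjoint and locally finite,
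\[
\phi_i(s)\triangleq\textstyle\sum_m\Theta_{i,m}\psi_{R_m}(s-F_ic^m)
\]
is $r$-Lipschitz. It vanishes at $0$ and at $F_ic^m$, and it equals $q_i^m$ at $F_i(c^m+e^m)$. So $c_k$ is a trajectory of \eqref{eq:plant}--\eqref{eq:lure} with zero noise and $d=0$. Likewise, $c_k+e_k$ is a trajectory with $d=\delta$, admissible noise, and the same $u$ and $y$ up to time $N+\tau$. Any observer must enclose both $c_N$ and $c_N+e_N$, so it is not stable.
\end{proof}

If $b$ can be chosen in the range of $G$, the same construction works with $B=0$, since the unknown input can move the base points.

\subsection{Finite Certificates of Nonexistence}
Failure of contractivity is a statement about infinitely many horizons. We now show that it has a finite witness after any increase of $r$.

\begin{defn}[Trap]
An \emph{$r$-trap of order $L$} is a nonempty set
\[
S=\{e:P(e)=0,\ \|e-c\|<\varrho\},\qquad\varrho<\|c\|,
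\]
where $P$ is a real polynomial of degree at most $L$, such that each $e\in S$ starts an $r$-path of between $1$ and $L$ steps that ends in $\lambda S$ for some $\lambda\ge1$.
\end{defn}

Scaling and concatenating these paths gives an infinite $r$-path that does not tend to zero. So \emph{a level with a trap is not $\tau$-contractive for any $\tau$}. If an $r$-path of positive length leads from $e\ne0$ to $\lambda e$ with $\lambda\ge1$, then $\{e\}$ is a trap.

Fix $r<r'$. A pair $(i,k)$ is a \emph{slot}. A linear path is \emph{idle} at this slot if $F_ie_k=0$ and $q_{i,k}=0$, and \emph{active} otherwise. It is \emph{strict} at the slot if it is idle or $\|q_{i,k}\|<r'\|F_ie_k\|$. A strict path is one that is strict at all slots. Every $r$-path is strict, and every strict path is an $r'$-path.

Raising the level creates room for corrections only at active slots. The next observation lets us activate more of them.

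\begin{lem}[Superposition]\label{lem:super}
On a finite window, let $z$ be a strict path, and let $m$ be a linear path that is strict at the idle slots of $z$. For all small $\varepsilon\ne0$, the path $z+\varepsilon m$ is strict, and it is active wherever $z$ or $m$ is.
\end{lem}
\begin{proof}
At an active slot of $z$, the strict inequality survives small perturbations. At an idle slot of $z$, the values are those of $\varepsilon m$.
\end{proof}

We first deal with the unbounded one-step growth that rank-deficient feedthrough can cause.

\begin{lem}[Loss of Invertibility]\label{lem:inv}
If $r$ is not $(n-1)$-invertible, there is a one-step $r'$-path from some $e\ne0$ to $\lambda e$ with $\lambda>1$.
\end{lem}
\begin{proof}
Take an $r$-path on $[0,n+1]$ with $e_0=0\ne e_1$, and denote its steps by $s_0,\dots,s_n$. Let $j\le n$ be the first index with $e_{j+1}\in\spn(e_1,\dots,e_j)$. Define a linear map $M$ on this span by $Me_k=e_{k+1}$, $1\le k\le j$. As $\lambda\to\infty$, the Neumann series gives
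\[
e\triangleq(\lambda I-M)^{-1}e_1=\textstyle\sum_{k=1}^ja_ke_k,\quad a_k=\lambda^{-k}(1+o(1)).
\]
The linear step $s_0+\sum_{k=1}^ja_ks_k$ leads from $e\neq0$ to $e_1+Me=\lambda e$. In each channel, either all terms are idle or the first active term dominates the others. So this step is strict for large $\lambda$.
\end{proof}

When the growth per step is bounded by some $\Gamma$, we can use compactness. Let $\Sigma$ be the set of one-step $r$-paths with initial state of norm $1$ and final state of norm at most $\Gamma$. It is compact because $[G^\top\ H^\top]^\top$ is injective. Let $\sigma$ be the shift on $\Sigma^\Z$. For $\omega\in\Sigma^\Z$, let $e_0(\omega)$ be the initial state of $\omega_0$, and let $\alpha(\omega)$ be the norm of its final state. Let $\Omega$ be the closed invariant set of those $\omega$ for which each $\omega_k$ ends at $\alpha(\sigma^k\omega)e_0(\sigma^{k+1}\omega)$.

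Rescaling the steps of $\omega\in\Omega$ gives an $r$-path $z(\omega)$ on $[0,\infty)$. Its steps depend continuously on $\omega$, and its states are
\[
e_k(\omega)=\alpha(\omega)\cdots\alpha(\sigma^{k-1}\omega)\,e_0(\sigma^k\omega).
\]
If $\alpha$ never vanishes on the orbit of $\omega$, this path extends to all of $\Z$. We call an invariant probability measure $\mu$ \emph{persistent} if $\int\log\alpha\,d\mu\ge0$.

Since $\log\alpha$ is upper semicontinuous and bounded above, the persistent measures form a weakly compact set. For the same reason, we have the following averaging principle.

\smallskip
\noindent(A) \emph{Consider orbit segments with lengths tending to infinity, along which the products of $\alpha$ are bounded below by a positive constant. Every weak limit of the uniform measures on these segments is persistent.}

\begin{lem}[Recurrent Set]\label{lem:X}
Suppose that there are $r$-paths of arbitrarily large lengths $N$, with $0<\|e_{k+1}\|\le\Gamma\|e_k\|$ at each step and with $\|e_N\|/\|e_0\|$ bounded away from zero. Then there is an ergodic persistent measure $\mu$, with support $X\subset\Omega$, such that every persistent measure carried by $X$ has support $X$.
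\end{lem}
\begin{proof}
Normalize the steps of each path, and pad them arbitrarily to a point of $\Sigma^\Z$. Then (A) gives a persistent measure. It is carried by $\Omega$, since the matching condition is closed and holds on a fraction of each segment that tends to one. By compactness and Zorn's lemma, $\Omega$ has a closed invariant subset $X$ that is minimal among those carrying a persistent measure. Some ergodic component of that measure is persistent. The claims about supports follow from minimality.
\end{proof}

We next select one path and attach a linear system to it. Choose a nonempty relatively open set $O\subset X$ for which
\[
V\triangleq\spn\{e_0(\omega):\omega\in O\}
\]
has the least dimension. Every nonempty open subset of $O$ then has the same span. Choose $\omega^*\in O$ such that:
\begin{itemize}
\item[(a)] $\alpha$ does not vanish on its orbit;
\item[(b)] its orbit visits every nonempty open subset of $X$ at arbitrarily large positive and negative times;
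\item[(c)] each slot that is idle in $\omega^*$ is idle on a neighborhood of $\omega^*$ in $X$.
\end{itemize}
Baire's theorem provides such a point, because each condition defines a countable intersection of dense open sets. For (a) and (b), density holds because they are true $\mu$-almost everywhere. For (c), it holds because the boundary of a closed set is nowhere dense.

Let $z=z(\omega^*)$, and let $z^t$ be its translate, whose step $k$ is step $k+t$ of $z$. Let
\[
K\triangleq\{k\in\Z:\sigma^k\omega^*\in O\},
\]
and let $\ell\Z$, $\ell\ge1$, be the group generated by $K$. Note that $0\in K$. Define
\begin{align*}
W&\triangleq\spn\{e_t(\omega^*):t\in\ell\Z\}\supset V,\\
\Lambda&\triangleq\spn\{z^t|_{[0,\ell]}:t\in\ell\Z\}.
\end{align*}
We call the elements of $\Lambda$ \emph{blocks}. Their initial states fill $W$, and so do their final states. A \emph{$\Lambda$-path} is a linear path obtained by concatenating blocks, on a window with ends in $\ell\Z$.

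Let $U\subset W$ be the subspace of states that some $\Lambda$-path leads to $0$. The subspaces led to $0$ in $j$ blocks increase with $j$, and they are constant once two consecutive ones agree. Hence $n$ blocks always suffice. Let $\pi:W\to W/U$ be the quotient map. A block that ends in $U$ starts in $U$. Thus the class of the initial state of a block is a linear function of the class of its final state. This function is onto, so it has an inverse $J$. Along every $\Lambda$-path,
\begin{equation}\label{eq:J}
\pi e_{k+\ell}=J\pi e_k\qquad(k\in\ell\Z).
\end{equation}

Blocks need not respect any Lipschitz bound. The key lemma states that, nevertheless, small offsets in $V\cap U$ can be removed at level $r'$.

\begin{lem}[Closing Lemma]\label{lem:steer}
There are $T\ge1$, $\varepsilon_0\in(0,1]$ and an open neighborhood $O'\subset O$ of $\omega^*$ with the following property. For all $\omega\in O'$ and all $h\in V\cap U$ with $\|h\|<\varepsilon_0$, some $r'$-path on $[0,T]$ leads from $e_0(\omega)+h$ to $e_T(\omega)$.
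\end{lem}
\begin{proof}
\emph{Step 1: Perturbations that preserve idle slots.}
Fix a finite window $I$ with ends in $\ell\Z$. A \emph{shadow} of $z$ on $I$ is a $\Lambda$-path that is idle wherever $z$ is, and whose states at the times in $K\cap I$ lie in $V$. We claim that the state of a shadow at any one time $k\in K\cap I$ can be prescribed arbitrarily in $V$.

By (c), there is an open neighborhood $O_I\subset O$ of $\omega^*$ whose points are idle at the idle slots of $z$ in $I$, and which satisfies $\sigma^jO_I\subset O$ for $j\in K\cap I$. If $\sigma^t\omega^*\in O_I$, then $t\in K$, and $z^t$ is a shadow on $I$. By (b), the corresponding points $\sigma^{k+t}\omega^*$ are dense in the open set $\sigma^kO_I\subset O$. So the states of these shadows at time $k$ span $V$. Shadows form a vector space, which proves the claim. By translation, the claim also holds for $z^t$, $t\in\ell\Z$, with $K-t$ in place of $K$.

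\emph{Step 2: A path that activates all usable slots.}
Call a slot \emph{usable} if it is active in some $z^t$, $t\in\ell\Z$. This notion is $\ell$-periodic in time, and $\Lambda$-paths are idle at all other slots. Finitely many $z^t$ together activate all usable slots in the window $[0,n\ell]$. Since $K$ generates $\ell\Z$, we can include their indices in a list $t_0=0,t_1,\dots,t_s$, with each of them occurring at a positive position, such that $s\ge1$ and $t_j-t_{j-1}\in K\cup(-K)$.

The open set $\sigma^{-t_{j-1}}O\cap\sigma^{-t_j}O$ is therefore nonempty. By (b), the set
\[
K_j\triangleq(K-t_{j-1})\cap(K-t_j)\subset\ell\Z
\]
is unbounded in both directions. Choose $a_j,b_j\in K_j$ with
\[
a_1<\dots<a_s\le0,\qquad n\ell\le b_s<\dots<b_1.
\]
We construct strict $\Lambda$-paths $\chi_j$ on $[a_j,b_j]$, with both end states in $V$, by downward induction. Let $\chi_s$ be the restriction of $z^{t_s}$. Suppose that $\chi_{j+1}$ is given. The four times $a_j,a_{j+1},b_{j+1},b_j$ lie in $K-t_j$. By Step~1, we can extend $\chi_{j+1}$ to $[a_j,b_j]$ by attaching shadows of $z^{t_j}$ on both sides. The extension $\tilde\chi$ has end states in $V$ and is strict at the idle slots of $z^{t_j}$. Put $\chi_j=z^{t_j}+\varepsilon\tilde\chi$, with $\varepsilon$ as in Lemma~\ref{lem:super}.

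The resulting path $\chi=\chi_1$ is strict. It is active at every usable slot in $[0,n\ell]$, which we call its \emph{core}.

\emph{Step 3: Corrections in all directions.}
We have $a_1,b_1\in K$. By (b), there are arbitrarily large $k$ such that both $k$ and $k+b_1-a_1$ lie in $K$. Choose $\dim(V\cap U)$ disjoint windows $I_j=[k_j,k_j+b_1-a_1]$ of this kind, inside a window $[0,T]$ with $0<T\in K$. A \emph{$j$-move} is a $\Lambda$-path on $[0,T]$ that starts in $V$, ends at $0$ and, at the idle slots of $z$, is strict inside $I_j$ and idle outside $I_j$. Its initial state lies in $V\cap U$.

We claim that, for each $j$, the initial states of the $j$-moves span $V\cap U$. Translate $\chi$ to $I_j$, and extend it to $[0,T]$ by shadows of $z$. Subtract a shadow of $z$ on $[0,T]$ with the same final state. The result $m$ is a $j$-move, and it agrees with the translate of $\chi$ at the idle slots of $z$ in $I_j$.

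Now let $h\in V\cap U$. Define $m_h$ by following a shadow of $z$ from $h$ until the translated core begins. By \eqref{eq:J}, the state is then in $U$. Lead it to $0$ during the $n$ blocks of the core, and continue with zero. Among the idle slots of $z$, the path $m_h$ can be active only at usable slots of the core, where $m$ is active and strict. So $m+\varepsilon m_h$ is a $j$-move for small $\varepsilon$. Its initial state differs from that of $m$ by $\varepsilon h$, which proves the claim.

Choose one $j$-move for each $j$ so that their initial states form a basis of $V\cap U$. Their linear combinations give a path $m(h)$ from $h$ to $0$ that depends linearly on $h\in V\cap U$. At each idle slot of $z$, at most one of the chosen moves is active, so $m(h)$ is strict there. For $\omega$ near $\omega^*$, the $r$-path $z(\omega)$ on $[0,T]$ is idle wherever $z$ is, and $\|F_ie_k(\omega)\|$ has a uniform positive lower bound at the other slots. Hence $z(\omega)+m(h)$ is an $r'$-path for all small $h$, uniformly in $\omega$.
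\end{proof}

\begin{thm}[Existence of Traps]\label{thm:trap}
If $r$ is not $(n-1)$-contractive, then an $r'$-trap exists for every $r'>r$.
\end{thm}
\begin{proof}
Choose $r_1\in(r,r')$. If $r_1$ is not $(n-1)$-invertible, Lemma~\ref{lem:inv} applied to $r_1$ gives a trap. Otherwise, \eqref{eq:finite} gives $\Gamma$ such that $\|e_1\|\le\Gamma\|e_0\|$ for every $r$-path on $[0,n+1]$. For every $N$, some $r$-path on $[0,N+n]$ has $\|e_0\|_\infty\le1$ and $\|e_N\|_\infty\ge1/2$. The first $N$ steps of these paths satisfy the hypotheses of Lemma~\ref{lem:X}. We use the objects constructed above, and distinguish two cases.

\noindent\textbf{Case 1: $U=W$.}
Put $\theta=1-\varepsilon_0/2$, and shrink $O'$ so that $e_0$ varies by less than $\varepsilon_0/2$ on it. Since $V\subset U$, Lemma~\ref{lem:steer} leads $\theta e_0(\omega')$ to $e_T(\omega)$ for all $\omega,\omega'\in O'$.

A $\mu$-typical orbit visits $O'$ with positive frequency. Cut it at every $T$-th visit. If the product of $\alpha$ over each piece were at most $\theta$, the Birkhoff average of $\log\alpha$ would be negative. So there are $\omega\in O'$ and $N\ge T$ with $\omega'=\sigma^N\omega\in O'$ and $\|e_N(\omega)\|>\theta$. Lead $\theta e_0(\omega')$ to $e_T(\omega)$, and then follow $z(\omega)$ to $\|e_N(\omega)\|e_0(\omega')$. This shows that $\{\theta e_0(\omega')\}$ is a trap.

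\noindent\textbf{Case 2: $U\ne W$.}
We first show that $J$ is a multiple of an isometry. Let $\xi=\pi e_0(\omega^*)$. By \eqref{eq:J}, the vectors $J^j\xi$, $j\in\Z$, span $W/U$. In particular, $\xi\ne0$. By (b), $\sigma^k\omega^*\to\omega^*$ along a sequence $k\to+\infty$ in $K$. So the direction of $\xi$ is a limit of directions of $J^j\xi$ as $j\to+\infty$. By the Jordan form, every such limit lies in the span of the (complex) eigenvectors of $J$ of largest eigenvalue modulus $\rho$. This span is invariant and contains $\xi$, so it is the whole space. Thus $R\triangleq J/\rho$ is orthogonal for a suitable inner product on $W/U$, which we scale so that $\|\xi\|=1$. Let $\T$ be the closure of $\{R^j\xi:j\in\Z\}$. By Proposition~\ref{prop:orbit}, $\T$ is the zero set of a polynomial.

If $N\ge0$ and $\omega,\sigma^N\omega\in O$, then $\ell$ divides $N$ and
\begin{equation}\label{eq:return}
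\pi e_N(\omega)=J^{N/\ell}\pi e_0(\omega).
\end{equation}
Indeed, this holds on the orbit of $\omega^*$, and it extends by density and continuity. Shrink $O'$ so that $\|\pi e_0\|$ is bounded away from zero on it. Then there is $c_1>0$ such that
\begin{equation}\label{eq:growth}
c_1\rho^{N/\ell}\le\|e_N(\omega)\|\le\rho^{N/\ell}/c_1
\end{equation}
whenever $\omega,\sigma^N\omega\in O'$. Applying this to a $\mu$-typical point gives $\rho\ge1$.

Next, \emph{every orbit in $X$ visits each nonempty open set $O_1\subset O'$ with uniformly bounded gaps}. Suppose that the gaps between consecutive visits of $\omega^*$ were unbounded. By \eqref{eq:growth}, the product of $\alpha$ across each gap is at least $c_1$. Then (A) gives a persistent measure on $X$ with no mass on $O_1$, contrary to Lemma~\ref{lem:X}. So the claim holds for $\omega^*$. To extend it to all of $X$, apply it to a nonempty open set with closure in $O_1$, and use (b).

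For $\omega\in O'$ put
\[
\hat e(\omega)\triangleq e_0(\omega)/\|\pi e_0(\omega)\|,\qquad\Phi(\omega)\triangleq\pi\hat e(\omega).
\]
By density, $\Phi$ takes values in $\T$. Let $c_2$ bound $\|\pi e_0\|$ on $O'$. Choose a compact neighborhood $Q\subset O'$ of $\omega^*$ on which $\hat e$ varies by less than $\varepsilon_0/(2c_2)$. Since $\omega^*$ returns to $Q$ with bounded gaps, finitely many of the closed sets $R^j\Phi(Q)$ cover the $R$-orbit of $\xi$, and hence cover $\T$. So $\Phi(Q)$ has an interior point relative to $\T$. Write it as $\Phi(\omega^\circ)$ with $\omega^\circ\in Q$, put $c=\hat e(\omega^\circ)$, and define
\[
S\triangleq\{e\in V:\pi e\in\T,\ \|e-c\|<\varrho\}.
\]
Here $0<\varrho<\min(\|c\|,\varepsilon_0/(2c_2))$ is so small that $\pi S\subset\Phi(Q)$. The set $S$ contains $c$ and has the form required of a trap.

Let $e\in S$, and choose $\omega\in Q$ with $\Phi(\omega)=\pi e$. Then
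\[
h\triangleq\|\pi e_0(\omega)\|\,(e-\hat e(\omega))\in V\cap U,\qquad\|h\|<\varepsilon_0.
\]
Lemma~\ref{lem:steer} and scaling lead $e$ to $e_T(\omega)/\|\pi e_0(\omega)\|$. Follow the scaled path $z(\omega)$ until the first $N\ge T$ at which $\sigma^N\omega$ lies in the nonempty open set $\{\omega'\in O':\|\hat e(\omega')-c\|<\varrho\}$. This $N$ is bounded independently of $e$. By \eqref{eq:return}, the final state is $\rho^{N/\ell}\hat e(\sigma^N\omega)\in\rho^{N/\ell}S$. Since $\rho\ge1$, the set $S$ is an $r'$-trap.
\end{proof}

\subsection{Computation of the Margin}
Algorithm~\ref{alg} searches for the two kinds of certificates in turn. Let $\iota_\tau$ be the supremum of the $\tau$-invertible levels.

\begin{algorithm}[t]\small
\caption{Existence test at level $r$ with delay $\tau$}\label{alg}
\begin{algorithmic}[1]
\If{$r$ is not $\tau$-invertible} \Return \textsc{no} \EndIf
\For{$L=1,2,\dots$}
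\If{$\gamma_{r'}(L,\tau)<1$ for some $r'>r$} \Return \textsc{yes} \EndIf
\If{an $r$-trap of order $L$ exists} \Return \textsc{no} \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}[Solution of Problem~\ref{prob}]\label{thm:margin}
(i) $r^*=r^*_{n-1}$, and $r^*_\tau=\min(r^*,\iota_\tau)$ for every $\tau$.

(ii) If $r<r^*_\tau$, there is $N$ such that \eqref{eq:obs} is a stable observer with delay $\tau$ for every plant of level $r$. If $r>r^*$, an $r$-trap exists, and some plant of level $r$ has no stable observer with any delay.

(iii) Let the data and $r$ be rational. Each test in Algorithm~\ref{alg} is decidable. The algorithm halts whenever $r\ne r^*_\tau$, and any answer that it returns states correctly whether all plants of level $r$ have a stable observer with delay $\tau$. Consequently, $r^*_\tau/(1+r^*_\tau)$ and $r^*/(1+r^*)$ are computable to any accuracy, where an infinite margin corresponds to the value $1$.
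\end{thm}
\begin{proof}
By Theorem~\ref{thm:obs}, $r^*_\tau$ is the supremum of the $\tau$-contractive levels. Let $r>r^*_{n-1}$. Theorem~\ref{thm:trap}, applied to a level strictly between these two, gives an $r$-trap. So $r$ is not $\tau$-contractive for any $\tau$. This proves $r^*=r^*_{n-1}$ and, with Theorem~\ref{thm:obs}, part (ii).

Contractivity implies invertibility, so $r^*_\tau\le\min(r^*,\iota_\tau)$. If $r$ is below this minimum, then $\gamma_r(1,\tau)<\infty$ by \eqref{eq:finite}, and $\gamma_r(N,n-1)<1$ for some $N$. Splitting a path into windows gives
\[
\gamma_r(jN+n,\tau)\le\gamma_r(1,\tau)^n\,\gamma_r(N,n-1)^j,
\]
which tends to zero as $j\to\infty$. This completes (i).

For fixed $L$, each test is a first-order sentence. In the last test, $c$, $\varrho$ and the coefficients of $P$ are quantified variables. So Proposition~\ref{prop:tarski} applies. The answers are correct by Theorem~\ref{thm:obs}. If $r<r^*_\tau$, the test for \textsc{yes} eventually succeeds. If $r>r^*_\tau$, one of the tests for \textsc{no} succeeds, by (i) and (ii).

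Finally, start from the enclosure $[0,1]$ of $r^*_\tau/(1+r^*_\tau)$. Run the algorithm in parallel at the two levels that correspond to the trisection points of the enclosure. At least one run halts, and its answer removes at least a third of the enclosure. Repeat.
\end{proof}

\subsection{Limits of Computation}
The exception $r=r^*_\tau$ cannot be removed, and an efficient general method is unlikely. The first reduction below uses the encoding of Turing machines by piecewise affine maps, as in \cite{saturated}.

\begin{thm}[Hardness]\label{thm:limits}
Consider rational data with $p=0$ and scalar channels.

(i) It is undecidable whether every plant of level $1$ has a stable observer. This holds for interval Jacobian bounds, and for any fixed or unrestricted delay.

(ii) For each $\epsilon\in(0,1/2)$, it is NP-hard to approximate $r^*$ within a factor $n^{1/2-\epsilon}$.
\end{thm}
\begin{proof}
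(i) It is undecidable whether a Turing machine is \emph{immortal}, i.e., runs forever from some state and some infinite tape \cite{hooper}. Encode states and symbols by odd digits in a large even base $b$. A configuration becomes a point of $[0,1]^3$ that lists the state and the two half-tapes. For each nonhalting combination of the state and the two leading digits, one machine step is a rational affine map on a closed box. Suppose that there are $m$ such pieces. The intervals $[a/b,(a+1)/b]$ with $a$ odd are disjoint, so an orbit that stays in the boxes reads back exactly the digits that it wrote. Hence an infinite orbit exists if and only if the machine is immortal. Otherwise, orbit lengths are bounded, by compactness.

A pair $(\zeta,\zeta')\in[-1,1]^6$ is a step of this map if and only if some $\beta\in\{\pm1\}^m$ satisfies a finite system of rational affine inequalities with it. Indeed, require $\sum_j\beta_j\ge2-m$, and relax the inequalities for the graph of piece $j$ by a large multiple of $1-\beta_j$.

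Take the state $e=(t,\zeta,\zeta',\beta)$, with $t^+=t$ and $\zeta^+=\zeta'$. Give each remaining coordinate its own channel, so that its next value ranges over $[-|t|,|t|]$. An output with one uncertain Jacobian entry imposes any chosen constraint $|a^\top e|\le c\,|e^{(j)}|$, where $e^{(j)}$ is a coordinate of $e$. Impose $|e^{(j)}|\le|t|$ and $|t|\le|\beta_j|$ for all $j$. Write each affine inequality above as $a^\top e\le0$ at $t=1$, and impose $|a^\top e+ct|\le c|t|$ with $c\ge\sum_j|a_j|$. The allowed states are exactly the real multiples of the valid vectors $(1,\zeta,\zeta',\beta)$.

An immortal machine thus gives an infinite $1$-path with $t=1$, so the level $1$ is not contractive for any delay. For a mortal machine, all long paths have $t=0$, so $\gamma_1(N,0)=0$ for large $N$. Theorem~\ref{thm:obs} completes the reduction.

(ii) Take a graph with $n-1$ vertices and chromatic number $\chi\ge2$. Use a state $t$ with $t^+=t$. For each vertex $i$, use a state $z_i$ with $z_i^+=q_i$ and $|q_i|\le r|t|$. For each edge, use the output $t+q_{ij}$ with $|q_{ij}|\le r|z_i-z_j|$. For $r>0$, a path of at least two steps with $t=1$ places the vertices in $[-r,r]$, with adjacent vertices at least $1/r$ apart. Such a placement exists if and only if $2r^2\ge\chi-1$: in one direction, color vertex $i$ by $\lfloor r(z_i+r)\rfloor$; in the other, space the colors equally. A placement gives a constant nonzero path. If there is none, then $\gamma_r(1,0)=0$. Hence $r^*=\sqrt{(\chi-1)/2}$. The claim follows because approximating $\chi$ within $n^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ \cite{zuckerman}.
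\end{proof}

\section{Illustrative Examples}\label{sec:ex}
Let $R_0$ be a planar rotation whose angle has cosine $3/5$. Its orbits are dense in circles. We omit the noise and the known input from the equations, and subscripts on $x$ and $y$ denote coordinates.

\emph{Quadratic designs can miss the margin by an infinite factor.} Consider
\[
x^+=R_0x,\qquad y=x_1+\phi(x_2).
\]
An $r$-path stays in the double sector $|x_1|\le r|x_2|$. Every nonzero orbit leaves this sector within a time that depends only on $r$, so $r^*=\infty$. Now suppose that the error of an output-injection observer has a common quadratic Lyapunov function $\mathcal V$. The innovation can vanish anywhere in the sector, so $\mathcal V(R_0x)-\mathcal V(x)$ must be negative at its nonzero points. This form has trace zero, so it is negative at most on an open double sector of angle $\pi/2$. Such designs therefore require $r<1$.

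\emph{Periodic systems do not determine the margin.} Consider $x\in\R^2$ and $t\in\R$, with
\begin{align*}
x^+&=R_0x,&y_1&=t+\phi_1(x),\\
t^+&=t,&y_2&=x_1+\phi_2(t).
\end{align*}
Paths satisfy $|t|\le r\|x\|$ and $|x_1|\le r|t|$. For $r<1$, all sufficiently long paths are zero. For $r\ge1$, a short open arc of the circle $\|x\|=t=1$ is a trap. Thus $r^*=1$. Yet every periodic linear system in the class is observable, at every level. Indeed, its unobservable subspace is invariant under $\operatorname{diag}(R_0^N,1)$, where $N$ is the period. If nonzero, it would contain the plane $t=0$ or the axis $x=0$, and both violate the constraints. So Case~2 in Theorem~\ref{thm:trap} is needed.

\emph{The delay bound can fail at the margin itself.} Let $a=2\cos\vartheta$ with $0<\vartheta<\pi/3$, and consider
\begin{gather*}
x_1^+=d,\qquad x_2^+=ax_1-d,\qquad x_3^+=(x_1+x_2)/a,\\
y_1=\phi_1(x_1)-(x_1+x_2)/a,\qquad y_2=\phi_2(x_2)-x_3,
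\end{gather*}
where the slopes of $\phi_1,\phi_2$ lie in $[(1-r)/2,(1+r)/2]$. Here $n=3$ and $H=0$. Let $r=1$, and write $t_k$ for the first coordinate of a path. The outputs impose
\[
t_{k-1}\in[0,1]\,t_k,\qquad t_{k-2}\in[0,1]\,(at_{k-1}-t_k),
\]
for $k\ge1$ and $k\ge2$, respectively. If $t_1\ne0$, the ratios $\rho_k=t_k/t_{k-1}$ satisfy $\rho_k\ge1$ for $k\ge2$ and $\rho_k\le a-1/\rho_{k-1}$ for $k\ge3$. For paths from $0$, these are the only constraints. Letting $\rho_2\to\infty$ shows that the upper bound on $\rho_k$ has the unattained supremum $\sin((k-1)\vartheta)/\sin((k-2)\vartheta)$, as long as the earlier constraints are feasible. So the constraints can be met through time $k$ exactly when $(2k-3)\vartheta<\pi$.

The level $1$ is therefore $\tau$-invertible exactly when $(2\tau-1)\vartheta\ge\pi$. In that case, the same argument applied to $t_1,t_2,t_3$ gives $\gamma_1(3,\tau)=0$. By Theorem~\ref{thm:obs}, the least delay that serves all plants of level $1$ is $\lceil\pi/(2\vartheta)+1/2\rceil$. This exceeds $n-1$, so $r^*=1$ by Theorem~\ref{thm:margin}. The delay is $17$ for $a=1.99$, and it is unbounded as $a\to2$.

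\section{Conclusion}
For classes of plants with independent, globally Lipschitz channels, every level below the margin admits stable input and state interval observers with state delay $n-1$, and every level above it has a finite certificate of impossibility. For rational data, the margin is therefore computable, although existence at a prescribed level is undecidable. Our proof gives no explicit bound on the order of a trap, and the observer \eqref{eq:obs} requires interval hulls of nonconvex sets. Bounding that order in terms of $r-r^*$, and finding structures for which both searches are convex, remain open.

\end{document}
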